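# A short convergence proof for optimal equilibrium selection in monotone games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benenati, Ananduta and Grammatico select an optimal generalized Nash equilibrium of a monotone game by alternating a forward-backward-forward step with a vanishing gradient step. Their convergence proof uses quasi-shrinking operators, a separate boundedness argument, and a general theorem on hybrid steepest descent. We replace all three by one inequality for the distance to the optimal set, which has a short elementary proof. It needs neither a bounded equilibrium set nor square-summable step sizes. The theorem as printed requires four corrections, and we show by counterexamples that none can be omitted.

**Index Terms.** Nash equilibrium seeking, operator splitting, bilevel optimization

## I. Introduction

*Motivation.* A monotone game with shared constraints can have a continuum of variational generalized Nash equilibria (v-GNEs), among which one would like to minimize a convex selection function. Benenati, Ananduta and Grammatico [1] do so in a distributed way, by inserting Tseng's forward-backward-forward (FBF) operator [2] into the hybrid steepest descent method (HSDM) [3]. Their main result, [1, Thm. 1], states that the distance from the iterates to the optimal set tends to zero. All our references to [1] concern its March 2022 version.

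*Convergence of selection algorithms.* The proof in [1] has three parts. The FBF operator is first shown to be quasi-shrinking, through a demiclosedness criterion. The iterates are then bounded by analogy with a result on nonexpansive operators [4]. Finally, convergence is imported from [3, Thm. 5]. Later work on equilibrium selection [5] also builds on the HSDM.

Direct analyses exist for neighbouring algorithms. Those in [6], [7] distinguish cases according to whether the objective falls below its optimal value infinitely often. The one in [8] assumes bounded subgradients, and proves feasibility first and optimality second. For a regularized extragradient method, [9] obtains rates and convergence of the iterates under an additional summability condition on the lower-level problem.

*Contributions.* Let $d_k$ be the distance from the $k$-th iterate to the optimal set and $\beta_k$ the gradient step size. We show that for every $\varepsilon>0$ there is $c>0$ such that

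$$d_{k+1}^2\le\max\{\varepsilon^2,\ d_k^2-c\beta_k\}\qquad\text{whenever }\beta_k\le c .$$

Convergence follows by summation. The inequality holds on the whole space, so boundedness, feasibility and optimality need no separate arguments. To prove it, we shrink any violating step toward the optimal set until it lies at distance $\varepsilon/2$. Convexity and monotonicity then force a limit of such steps to be optimal, which is absurd.

Several ingredients are known. Viewing FBF as an inexact proximal step is due to Solodov and Svaiter [10]. The distance to the optimal set is the Lyapunov function of [6]–[8], and the alternative between descending and being already close appears in [8]. Shrinking along segments is the usual way to show that a convex function with a bounded set of minimizers is coercive. Our contribution is to apply this shrinking to a whole step of the algorithm.

Read literally, [1, Thm. 1] is false. We prove it for the same games, with the four corrections listed in Remark 2.

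*Paper organization.* Section II states the one-step inequality, Section III the convergence theorem, and Section IV the counterexamples. The proof occupies Appendices I–III and uses none of the remarks or examples.

## II. Mathematical preliminaries

*Notation.* In this section, $E$ is a finite-dimensional real space with an arbitrary inner product, to which norms, gradients and monotonicity refer. The normal cone of a set $C$ is $\mathrm N_C$, and $\operatorname{zer}\mathcal M:=\{z: 0\in\mathcal M(z)\}$.

*Convex functions.* Let $\phi$ be convex with $L_\phi$-Lipschitz gradient, and let $\omega^+=y-\beta\nabla\phi(y)$ with $0\le\beta\le 1/L_\phi$. For every $z$, the descent lemma and convexity give
$$\phi(\omega^+)-\phi(z)\le\langle\nabla\phi(y),y-z\rangle-\tfrac\beta2\|\nabla\phi(y)\|^2 .$$
Multiplying by $2\beta$ yields the familiar estimate (cf. [11, Lem. 2.3])

$$\|\omega^+-z\|^2\le\|y-z\|^2-2\beta\big(\phi(\omega^+)-\phi(z)\big).\tag{1}$$

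*Operator theoretic definitions.* An operator $\mathcal M:E\rightrightarrows E$ is monotone if $\langle u-v,p-a\rangle\ge0$ whenever $u\in\mathcal M(p)$ and $v\in\mathcal M(a)$. It is maximally monotone if it also has no proper monotone extension. In that case

$$0\in\mathcal M(z)\iff\langle v,z-a\rangle\le0\ \text{ for all } a \text{ and all } v\in\mathcal M(a),\tag{2}$$

so $\operatorname{zer}\mathcal M$ is closed and convex.

**Definition 1** (after [10]). For $q\in[0,1)$, a triple $(\omega,p,y)$ is a *$q$-step* of $\mathcal M$ if
$$\omega-y\in\mathcal M(p),\qquad\|y-p\|\le q\|\omega-p\| .$$

**Definition 2.** The set $\Omega^\star=\operatorname{argmin}_{\operatorname{zer}\mathcal M}\phi$ is *essentially compact* if $\Omega^\star=K+W$, where $K$ is nonempty and compact, and $W$ is a linear subspace such that $\mathcal M$ and $\phi$ are invariant under translations by $W$.

The basic case is $W=\{0\}$. The subspace accommodates redundant variables.

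**Lemma 1.** *Let $\mathcal M$ be maximally monotone, $\phi$ convex with Lipschitz gradient, $\Omega^\star$ essentially compact, and $q\in[0,1)$. Write $d:=\operatorname{dist}(\cdot,\Omega^\star)$. For every $\varepsilon>0$ there is $c>0$ such that*

$$d\big(y-\beta\nabla\phi(y)\big)^2\le\max\{\varepsilon^2,\ d(\omega)^2-c\beta\}\tag{3}$$

*for every $q$-step $(\omega,p,y)$ of $\mathcal M$ and every $\beta\in[0,c]$.*

*Proof.* See Appendix I. ∎

## III. Optimal selection of generalized Nash equilibria

### A. Generalized Nash equilibrium problem

Each agent $i\in\{1,\dots,N\}$ solves
$$\min_{x_i\in\mathcal X_i}\ \ell_i(x_i)+f_i(x)\qquad\text{s.t.}\quad\sum_j g_j(x_j)\le0,$$
where $x=(x_1,\dots,x_N)$, the costs are real-valued, and $g_j:\mathbb R^{n_j}\to\mathbb R^m$. Put $\mathcal X:=\prod_i\mathcal X_i$.

**Assumption 1** ([1, Assms. 1, 2, 7]). The sets $\mathcal X_i$ are compact and convex, and some $x\in\mathcal X$ satisfies $\sum_jg_j(x_j)<0$. The functions $\ell_i$ are convex, and the functions $f_i(\cdot,x_{-i})$ are convex and $C^1$. The components of $g_i$ are convex with bounded, Lipschitz gradients. The map $F(x):=(\nabla_{x_i}f_i(x))_i$ is monotone and Lipschitz.

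A v-GNE is a point $x$ that admits a common multiplier $\bar\lambda$:

$$0\in(\mathrm N_{\mathcal X_i}+\partial\ell_i)(x_i)+\nabla_{x_i}f_i(x)+\nabla g_i(x_i)^\top\bar\lambda\quad\forall i,\qquad\sum_jg_j(x_j)\in\mathrm N_{\mathbb R^m_{\ge0}}(\bar\lambda).\tag{4}$$

The agents communicate over a connected undirected graph. Let $L$ be the Kronecker product of its Laplacian with $I_m$. Agent $i$ holds a multiplier $\lambda_i\in\mathbb R^m$ and an auxiliary variable $\nu_i\in\mathbb R^m$. For $\omega=(x,\lambda,\nu)$, set $g(x):=(g_i(x_i))_i$, $\ell(\omega):=\sum_i\ell_i(x_i)$, $C:=\mathcal X\times\mathbb R^{Nm}_{\ge0}\times\mathbb R^{Nm}$, and

$$\mathcal A:=\mathrm N_C+\partial\ell,\qquad\mathcal D(\omega):=\big(F(x)+\nabla g(x)^\top\lambda,\ \ L\lambda-g(x)-L\nu,\ \ L\lambda\big).$$

Thus $\mathcal D$ is the operator $\mathcal B+\mathcal C$ of [1]. Let $Z:=\operatorname{zer}(\mathcal A+\mathcal D)$.

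If $\omega\in Z$, then $x$ is a v-GNE. Indeed, the third block makes all $\lambda_i$ equal. The first block, together with the second summed over the agents, then gives (4).

### B. Optimal equilibrium selection problem

We seek a point of
$$\Omega^\star:=\operatorname*{argmin}_{\omega\in Z}\phi(\omega).$$
The $x$-components of these points form the set $X^\star$ of *optimal v-GNEs*.

**Assumption 2** ([1, Assm. 3]). The function $\phi$ is convex with Lipschitz gradient.

**Assumption 3.** The set $\Omega^\star$ is essentially compact.

**Remark 1.** The operator $\mathcal A+\mathcal D$ is invariant along $V:=\{(0,0,\nu):L\nu=0\}$, so $Z=Z_0+V$ with $Z_0:=Z\cap V^\perp$.

The set $Z_0$ is nonempty. By compactness and Slater's condition, (4) has a solution, and it extends to a zero by solving $g_i(x_i)+(L\nu)_i=\frac1N\sum_jg_j(x_j)$.

It is also compact. On $Z$, we have $x\in\mathcal X$, and Slater's condition bounds $\bar\lambda$. The vectors $g_i(x_i)+(L\nu)_i$ are nonpositive with bounded sum, which bounds $L\nu$.

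Hence $Z$ is never bounded. Assumption 3 holds, for instance, if $\phi$ is coercive (take $W=\{0\}$) or independent of $\nu$ (take $W=V$).

### C. Distributed optimal equilibrium selection algorithm

Let $\Psi\succ0$ be the diagonal matrix of the agents' inverse step sizes.

**Algorithm 1** (FBF with hybrid steepest descent). Given $\omega_0$, iterate
$$\begin{aligned}
p_k&=(\mathrm{Id}+\Psi^{-1}\mathcal A)^{-1}\big(\omega_k-\Psi^{-1}\mathcal D(\omega_k)\big),\\
y_k&=p_k-\Psi^{-1}\big(\mathcal D(p_k)-\mathcal D(\omega_k)\big),\\
\omega_{k+1}&=y_k-\beta_k\Psi^{-1}\nabla\phi(y_k).
\end{aligned}$$

**Assumption 4** ([1, Assm. 4(i)]). We have $\beta_k\ge0$, $\beta_k\to0$ and $\sum_k\beta_k=\infty$.

**Assumption 5** (cf. [1, Assm. 8]). We have $q:=L_B\|\Psi^{-1}\|<1$, where $L_B$ is a Lipschitz constant of $\mathcal D$ on the whole space, or just on a set containing all $\omega_k$ and $p_k$.

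**Lemma 2.** *Let Assumptions 1 and 5 hold, and use the inner product $\langle\cdot,\Psi\,\cdot\rangle$. Then $\mathcal M:=\Psi^{-1}(\mathcal A+\mathcal D)$ is maximally monotone, and each $(\omega_k,p_k,y_k)$ is a $q$-step of $\mathcal M$.*

*Proof.* See Appendix II. ∎

**Theorem 1.** *Under Assumptions 1–5, the iterates $\omega_k=(x_k,\lambda_k,\nu_k)$ of Algorithm 1 satisfy*
$$\lim_{k\to\infty}\operatorname{dist}(\omega_k,\Omega^\star)=0 .$$
*Consequently, $(x_k)$ is bounded and all its cluster points are optimal v-GNEs. If the optimal v-GNE is unique, then $(x_k)$ converges to it.*

*Proof.* See Appendix III. ∎

**Remark 2** (Relation to [1, Thm. 1]). In [1], $\Omega^\star$ is defined by the first-order condition for minimizing $\phi$ over the fixed points of $\omega\mapsto y$. This gives the same set: $\omega\in Z$ implies $p=y=\omega$, while a $q$-step with $y=\omega$ has $p=\omega\in Z$.

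Theorem 1 drops the hypothesis $\sum_k\beta_k^2<\infty$ and makes four corrections.

1. The gradient is multiplied by $\Psi^{-1}$, which is a local operation. With equal step sizes this only rescales $\beta_k$, so Algorithm 1 is exactly that of [1]. With unequal step sizes, the unscaled iteration can select the wrong equilibrium (Example 1).
2. The step-size bound is strict (Example 2), and $L_B$ must be valid along the iterates (Example 3).
3. The proof in [1] relies on $Z$ being bounded, which Remark 1 rules out. Assumption 3 is weaker than that premise. It cannot be reduced to $\Omega^\star\ne\varnothing$ (Example 4(b)).
4. The sequence $(x_k)$ converges to the *set* of optimal v-GNEs. This is how the introduction of [1] describes the result, and it is all that its proof addresses. Convergence to a point can fail (Example 4(a)).

**Remark 3** (Nonlinear constraints). For affine $g$, the map $\mathcal D$ is globally Lipschitz. In general it is not, as also noted in [13], but it is Lipschitz wherever $\lambda$ is bounded. Assumption 5 can still be secured in advance.

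Fix $\Psi_0$ and a neighbourhood $U=\{\operatorname{dist}_{\Psi_0}(\cdot,\Omega^\star)\le R\}$ containing $\omega_0$, and let $\Psi=\Psi_0/\gamma$ with $0<\gamma\le1$. Resolvents are nonexpansive, so all $\omega\in U$ and their points $p$ lie within a distance of $\Omega^\star$ that is independent of $\gamma$. Take $L_B$ for that larger neighbourhood, and choose $\gamma$ so that $q<1$. By (3) with $\varepsilon=R/\sqrt\gamma$, the iterates stay in $U$ provided $\sup_k\beta_k\le c$.

## IV. Illustrative examples

The examples concern the iteration printed in [1], whose last line is $\omega_{k+1}=y_k-\beta_k\nabla\phi(y_k)$. Each has two connected agents with $\mathcal X_i=[-2,2]$, $\ell_i=0$ and $m=1$, and satisfies Assumptions 1 and 2.

Except in Example 3, we take $g_i\equiv-1$ and start with $\lambda=0$ and $\nu_1=\nu_2$. The FBF step then leaves $(\lambda,\nu)$ unchanged, and $\mathcal D$ is $4$-Lipschitz whenever $F$ is. We write $H(r):=(1+r^2)/2$ for $0\le r\le1$ and $H(r):=r$ for $r\ge1$.

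**Example 1** (Unscaled gradient). Let $f_1=f_2=\frac12(x_1-x_2)^2$ and $\phi=x_1^2+(x_2-1)^2$. The equilibria are the points with $x_1=x_2$, and the optimal one is $(\frac12,\frac12)$. Take $\Psi=\operatorname{diag}(8,16,8,8,8,8)$. Then $\nabla\phi=\Psi^{-1}\nabla\hat\phi$ with $\hat\phi=8x_1^2+16(x_2-1)^2$. By Theorem 1 applied to $\hat\phi$, the decisions converge to $(\frac23,\frac23)$.

**Example 2** (Equality in the step-size bound). Let $f_1=-f_2=4x_1x_2$, $\phi=0$ and $\Psi=4I$, so that $q=1$. The only equilibrium is $x=0$, and $F=4J$ with $J$ a quarter turn. For $\|x\|=1$, the first line of the iteration gives $x-Jx\in\mathcal X$ and the second gives $-Jx$. The decisions therefore stay on the unit circle.

**Example 3** (A Lipschitz constant near $Z$ is not enough). Let $f_i=0$, $\phi=0$, $g_i=H(|\cdot|)-1$ and $\Psi=I/\gamma$, with any $\gamma\in(0,\frac14]$. Then $\lambda=0$ on $Z$. Start both agents at the same state, so that the Laplacian terms vanish. Write $(x,\lambda)$ for their common decision and multiplier, and put $\Lambda=\gamma\lambda$. For large $\Lambda$, one step acts as follows:

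- if $1\le|x|\le\Lambda/2$, then $|x^+|=2\Lambda+\gamma^2(|x|-1)-2$;
- if $3\Lambda/2\le|x|\le3\Lambda$, then $|x^+|=\gamma^2(|x|-1)-2$.

In both cases $\lambda^+=\lambda+\gamma$, and each case leads to the other. Starting from $x=2$ and a large $\lambda$, the multipliers diverge.

**Example 4** (Slow drift). Write $x=(s,h)$. Let $f_1=0$, $f_2=\int_0^h\tanh^{11}\tau\,d\tau$ and $\Psi=8I$. The equilibria are the points with $h=0$. For $b(h)=\sin\log|h|$ or $b\equiv1$, put
$$\phi_b(s,h):=-h+20h^2+20\max\{|s|-1,0\}^2-\sin^2h\,\cos\frac{s-b(h)}2,$$
with the last term equal to $0$ at $h=0$. This function is $C^1$. Off the lines $h=0$ and $s=\pm1$, its Hessian is bounded and satisfies
$$\partial_{ss}\phi_b\ge\tfrac18\sin^2h,\qquad|\partial_{sh}\phi_b|\le2|\sin h|,\qquad\partial_{hh}\phi_b\ge34,$$
because $|b|\le1$, $|b'|\le1/|h|$ and $|b''|\le2/h^2$. Thus $\phi_b$ is convex with Lipschitz gradient.

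Number the iterations from a large $k_0$. We choose $\beta_k$ so that $h_k=k^{-1/20}$ for all $k\ge k_0$. The FBF step fixes $s_k\in[-2,2]$ and sends $h_k$ to $\eta_k=h_k-(\frac18+o(1))h_k^{11}$. Since $\partial_h\phi_b=-1+O(h)$ uniformly in $s$, the required step size is
$$\beta_k=\frac{h_{k+1}-\eta_k}{-\partial_h\phi_b(s_k,\eta_k)}\sim\tfrac18k^{-11/20}.$$
This sequence is square-summable but not summable. Moreover, for $|s_k|\le1$,
$$\beta_k\,\partial_s\phi_b(s_k,\eta_k)=\alpha_k\big(s_k-b(\eta_k)\big),$$
where $\alpha_k/(\beta_kk^{-1/10})$ lies between two positive absolute constants.

*(a) No pointwise convergence.* Take $\phi=\phi_b$ with $b(h)=\sin\log|h|$, and $s_{k_0}=0$. Assumptions 1–5 hold, and
$$s_{k+1}=(1-\alpha_k)s_k+\alpha_kb(\eta_k)\in[-1,1],\qquad b(\eta_k)=-\sin\big(\tfrac1{20}\log k\big)+o(1).$$
Suppose that $(s_k)$ converges. Then there are arbitrarily late ranges $n\le k\le2n$ on which $b(\eta_k)-s_k$ has constant sign and modulus at least $\frac12$. This is impossible, because $\sum_{k=n}^{2n}\alpha_k\to\infty$.

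*(b) A nonempty optimal set is not enough.* Put $t=(\nu_1+\nu_2)/\sqrt2$ and $R=\sqrt{s^2+t^2}$. Take $b\equiv1$ and $\phi=\phi_b+H(R)-t$. Then $\Omega^\star=\{\omega\in Z:s=0,\ t\ge1\}$ is nonempty. Start from $s=1$ and $t=k_0^{1/9}$.

We claim that $s_k\in[\frac12,1]$ and $t_k\ge k^{1/9}$ for all $k\ge k_0$. If this holds at $k$, then
$$s_{k+1}=s_k+\alpha_k(1-s_k)-\beta_ks_k/R_k,\qquad t_{k+1}=t_k+\beta_k(1-t_k/R_k).$$
For large $k_0$ we have $\beta_k/R_k\le\alpha_k\le\frac12$, which gives $s_{k+1}\in[\frac12,1]$. Also $1-t_k/R_k\ge1/(16t_k^2)$, so $t_{k+1}^3\ge k^{1/3}+\frac3{16}\beta_k\ge(k+1)^{1/3}$. The claim follows, and $\operatorname{dist}(\omega_k,\Omega^\star)\ge\frac12$ for all $k\ge k_0$.

## V. Conclusion

Convergence of FBF-based equilibrium selection follows from one global inequality for the distance to the optimal set. The argument uses the splitting only through Definition 1, so it applies to any method that produces $q$-steps. Convergence to a single equilibrium requires further hypotheses, such as uniqueness of the optimal v-GNE.

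## Appendix I. Proof of Lemma 1

Normalize $\phi$ to vanish on the closed convex set $\Omega^\star=K+W$, and let $G:=\max_K\|\nabla\phi\|$.

*One step.* Take a $q$-step $(\omega,p,y)$ and $\beta\in[0,1/L_\phi]$. Let $z$ be the projection of $\omega$ onto $\Omega^\star$. After translating all points along $W$, we may assume $z\in K$. Write
$$r:=\|\omega-z\|=d(\omega),\qquad u:=\omega-y,\qquad\omega^+:=y-\beta\nabla\phi(y),\qquad\Delta:=r^2-\|y-z\|^2 .$$
Expanding both squares in $\Delta$ around $p$ gives

$$\Delta=\|\omega-p\|^2-\|y-p\|^2+2\langle u,p-z\rangle\ \ge\ (1-q^2)\|\omega-p\|^2+2\langle u,p-z\rangle.\tag{5}$$

Both terms on the right are nonnegative, since $u\in\mathcal M(p)$ and $0\in\mathcal M(z)$. In particular,

$$\|y-z\|\le r,\qquad\|\omega^+-y\|\le\beta(G+L_\phi r).\tag{6}$$

By (1), we also have $d(\omega^+)^2\le r^2-\Delta-2\beta\phi(\omega^+)$.

*Shrinking a violating step.* Suppose that, for some $\varepsilon$, (3) fails for each $c=1/j$. For large $j$, this gives $q$-steps and step sizes $\beta\le c$ with

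$$d(\omega^+)>\varepsilon,\qquad\Delta+2\beta\phi(\omega^+)<c\beta.\tag{7}$$

We omit the index $j$ and take all limits as $j\to\infty$. Since $\Delta\ge0$, (7) implies $\beta>0$ and $\phi(\omega^+)<c/2$. By (6), $\varepsilon<r+\beta(G+L_\phi r)$, so eventually $r\ge\varepsilon/2$. Define
$$\theta:=\frac{\varepsilon}{2r}\in(0,1].$$

By (6), $\theta(\omega^+-y)\to0$ and $\theta\|\omega^+-z\|$ is bounded. Convexity gives $\phi(\omega^+)\ge-G\|\omega^+-z\|$, so (7) yields
$$\theta\Delta\le c\beta+2\beta G\,\theta\|\omega^+-z\|\to0 .$$
Using (5), $\theta^2\le\theta$ and $\|u\|\le2\|\omega-p\|$, we obtain

$$\theta(\omega-p)\to0,\qquad\theta u\to0,\qquad\theta\langle u,p-z\rangle\to0.\tag{8}$$

The mutual distances of the three points
$$z+\theta(\omega-z),\qquad z+\theta(\omega^+-z),\qquad z+\theta(p-z)$$
therefore tend to zero. The first point stays within $\varepsilon/2$ of $K$, so along a subsequence all three have a common limit $\bar\omega$.

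*The contradiction.* Each of the three points gives one property of $\bar\omega$.

The first lies on the segment from $\omega$ to its projection $z$. Its distance to $\Omega^\star$ is thus $\theta r=\varepsilon/2$, and so $d(\bar\omega)=\varepsilon/2$.

At the second, convexity bounds $\phi$ by $\theta\phi(\omega^+)\le c/2$. Hence $\phi(\bar\omega)\le0$.

For the third, fix $a$ and $v\in\mathcal M(a)$. Monotonicity gives $\langle v,z-a\rangle\le0$ and $\langle v,p-a\rangle\le\langle u,p-a\rangle$. Combining these with weights $1-\theta$ and $\theta$, and using (8),
$$\langle v,\ z+\theta(p-z)-a\rangle\le\theta\langle u,p-z\rangle+\langle\theta u,z-a\rangle\to0 .$$
Hence $\langle v,\bar\omega-a\rangle\le0$, and $\bar\omega\in\operatorname{zer}\mathcal M$ by (2).

The last two properties say that $\bar\omega\in\Omega^\star$, which contradicts the first. ∎

## Appendix II. Proof of Lemma 2

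Let $e(x,x'):=g(x')-g(x)-\nabla g(x)(x'-x)$, which is componentwise nonnegative by convexity. For $\omega,\omega'\in C$,
$$\begin{aligned}\langle\mathcal D(\omega)-\mathcal D(\omega'),\omega-\omega'\rangle={}&\langle F(x)-F(x'),x-x'\rangle+\langle L(\lambda-\lambda'),\lambda-\lambda'\rangle\\&+\langle\lambda,e(x,x')\rangle+\langle\lambda',e(x',x)\rangle\ \ge0 .\end{aligned}$$

We use two classical facts. If a map is continuous and monotone on a nonempty closed convex set $C$, then its sum with $\mathrm N_C$ is maximally monotone [12, Thm. 3]. Adding the subdifferential of a real-valued convex function preserves maximal monotonicity [12, Thm. 1]. Hence $\mathcal A+\mathcal D$ is maximally monotone. Equivalently, $\mathcal M$ is maximally monotone for the $\Psi$-inner product.

The first line of Algorithm 1 means that $\Psi(\omega_k-p_k)-\mathcal D(\omega_k)\in\mathcal A(p_k)$. Adding $\mathcal D(p_k)$ gives $\omega_k-y_k\in\mathcal M(p_k)$. The second line gives
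$$\|y_k-p_k\|_\Psi\le\|\Psi^{-1}\|^{1/2}L_B\|\omega_k-p_k\|\le q\|\omega_k-p_k\|_\Psi .\qquad∎$$

## Appendix III. Proof of Theorem 1

In the $\Psi$-inner product, the gradient of $\phi$ is the Lipschitz map $\Psi^{-1}\nabla\phi$. By Lemma 2, we may apply Lemma 1 with $d_k:=\operatorname{dist}_\Psi(\omega_k,\Omega^\star)$.

Fix $\varepsilon>0$, take $c$ from Lemma 1, and choose $k_0$ such that $\beta_k\le c$ for $k\ge k_0$. Iterating (3) gives
$$d_{k+1}^2\le\max\Big\{\varepsilon^2,\ d_{k_0}^2-c\sum_{j=k_0}^k\beta_j\Big\}.$$
The sum diverges, so $d_k\le\varepsilon$ for all large $k$. Thus $\operatorname{dist}(\omega_k,\Omega^\star)\to0$, and hence $\operatorname{dist}(x_k,X^\star)\to0$.

Since $X^\star\subseteq\mathcal X$ is bounded, the vectors in $W$ have zero $x$-component. So $X^\star$ is the projection of $K$ and is compact. The remaining assertions follow. ∎
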